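# Multitask Learning with Task Relationships Learned in Closed Loop

Claude

*Autonomous unpublished manuscript*

**Abstract.** Task relationships are commonly estimated from non-cooperative iterates and then frozen. We ask how much of the benefit of cooperation survives if they are instead recomputed, at every step, from the iterates they regularize. The benchmark is the best fixed coupling matrix, chosen with full knowledge of the true tasks. For $K$ least-mean-squares agents in dimension $M>3K$, we construct a rule that, at small stepsizes, retains any fraction below $\big(\frac{M-K}{M+K}\big)^2$ of the benchmark's error reduction. The guarantee is uniform over all task configurations, and every agent does strictly better than it would alone. The fraction improves to $(1-K/M)^2$ when each principal task difference is either zero or above the noise level. A converse based on Hardy's inequality shows that no smooth penalty with bounded derivatives can improve this constant.

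**Keywords:** Multitask learning, Laplacian estimation, adaptive networks, oracle inequality, Stein effect.

## 1. Introduction

Coupling the models of different agents reduces gradient noise and introduces bias. Whether the exchange is favorable depends on the tasks, which are unknown. For a given graph, the analyses in [3, 4] identify when cooperation helps, through conditions that involve the true models.

Wan and Vlaski [1] propose to learn the graph. They model the tasks as a Gaussian Markov random field (GMRF), estimate its Laplacian by pseudo-inverting the centered Gram matrix of non-cooperative iterates, and use the result in a multitask recursion. Their later work [2] decentralizes this two-phase scheme and bounds the effect of the graph error on performance. In both, the graph is frozen once cooperation begins.

It is natural to keep estimating it. The difficulty is that the procedure becomes circular: cooperation makes the iterates similar, and similar iterates call for more cooperation.

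Other methods adapt the collaboration weights by clustering [5] or by comparing and correcting gradients [6, 7]. Oracle results for batch mean estimation appear in [8]. These works assume clusters or bound the error itself, up to constants or remainder terms. The *reduction* in error available through cooperation can be arbitrarily small relative to the error, so such bounds do not guarantee any share of it.

Uniform improvement is classical for a single Gaussian observation. The Efron–Morris estimator [9] improves on every task at once, as do Bayes estimators under matrix superharmonic priors [10]. James–Stein versions of recursive least squares appear in [13]. These results do not describe the stationary law of a stochastic gradient recursion with shrinkage inside the loop.

We give a closed-loop rule that retains a fraction $1-O(K/M)$ of the best possible reduction, for all tasks, and we show that a loss of this order is unavoidable. To our knowledge, this is the first guarantee of this kind for an adaptive network. Several ingredients are borrowed:

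- The rule uses a mixing measure of Strawderman's type [11], whose matrix versions are known [12].
- The converse follows the link between Gaussian estimation and energy inequalities that goes back to Brown [14].
- The passage to discrete time uses generator comparison, as in [15], and a gradient estimate of the form used in [16]. We sharpen the comparison so that its error is small relative to each agent's own gain.

Throughout, $\|\cdot\|$ is the Euclidean or Frobenius norm. A matrix $X\in\mathbb R^{K\times M}$ has rows $x_k^\top$, and $\nabla_k$ is the gradient in $x_k$. Constants $c,C>0$ never depend on the stepsize $\mu$ or on the tasks. The symbols $O(\cdot)$ and $o(\cdot)$ refer to $\mu\to0$ and are **uniform over all tasks**.

## 2. Streaming Data Model

There are $K\ge2$ agents. Their tasks $w_k^o\in\mathbb R^M$ form the rows of an arbitrary deterministic matrix $W^o$.

**Assumption 1 (Data).** Agent $k$ observes
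$$d_k(i)=u_{k,i}^\top w_k^o+v_k(i),\qquad u_{k,i}\sim\mathcal N(0,H_k),\quad v_k(i)\sim\mathcal N(0,2\tau_k),$$
where $H_k\succ0$ and $\tau_k>0$ are known. All regressors and noises are independent.

The stochastic gradient is $\widehat{\nabla J}_k(w)=-u_{k,i}(d_k(i)-u_{k,i}^\top w)$. For a given strategy with deterministic initialization, let $\mathrm{MSD}_k=\lim_i\mathbb E\|w_{k,i}-w_k^o\|^2$. Let $\mathrm{MSD}_k^{\rm nc}$ be its value without cooperation at the same stepsize, which is $\mu\tau_k(M+O(\mu))$. The *gain* of agent $k$ is
$$\mathsf g_k=\frac{\mathrm{MSD}_k^{\rm nc}-\mathrm{MSD}_k}{\mu\tau_k}.$$
For equal noise levels, $\sum_k\mathsf g_k$ is proportional to the reduction in network MSD.

With $T=\operatorname{diag}(\tau_k)$, we measure iterates, tasks and errors in units of the noise:
$$Z=(\mu T)^{-1/2}W,\qquad\Theta=(\mu T)^{-1/2}W^o,\qquad X=Z-\Theta .$$
Let $p=K-1$, and let the columns of $V\in\mathbb R^{K\times p}$ be an orthonormal basis of $(T^{-1/2}\mathbf 1)^\perp$. The differences between tasks are described by
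$$Y^o=V^\top\Theta,\qquad S=Y^oY^{o\top}.$$
We also write $c_k=V^\top e_k$, which is nonzero.

## 3. Multitask Learning with Fixed Relationships

We study the recursion
$$w_{k,i}=w_{k,i-1}-\mu\widehat{\nabla J}_k(w_{k,i-1})-\mu\,\tau_kH_k\sum_{\ell}L_{k\ell}\,w_{\ell,i-1},\tag{1}$$
where $L\succeq0$ and $L\mathbf 1=0$. This class contains every graph Laplacian at every regularization strength. The factor $\tau_kH_k$ is half the gradient noise covariance. When it is a common multiple of the identity, (1) is the recursion of [1].

Every such $L$ can be written as
$$L=T^{-1/2}V\,\Gamma\,V^\top T^{-1/2},\qquad\Gamma\succeq0.\tag{2}$$
We put $B=\Gamma(I+\Gamma)^{-1}$.

Let $\mathrm{OPT}(W^o)$ be the supremum of $\sum_k\mathsf g_k$ over all fixed $L$ for which (1) is mean-square stable. The matrix may depend on $W^o$. Thus OPT also bounds every strategy that estimates such a matrix and then freezes it. Define
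$$G(s)=\max_{0\le b\le1}(Mb-sb^2)=\begin{cases}M-s,&s\le M/2,\\ M^2/(4s),&s\ge M/2,\end{cases}\qquad \mathsf g_k^\star=c_k^\top G(S)\,c_k .$$

**Lemma 1 (Best fixed relationships).** $\mathrm{OPT}(W^o)=(1+o(1))\operatorname{tr}G(S)=(1+o(1))\sum_k\mathsf g_k^\star$.

**Proof.** In an eigenbasis of $S$, we have $\operatorname{tr}(BSB)\ge\sum_js_jB_{jj}^2$. Hence
$$\max_{0\preceq B\preceq I}\operatorname{tr}(MB-BSB)=\operatorname{tr}G(S),\tag{3}$$
with maximizer $B^\star=\operatorname{diag}(\min\{1,M/(2s_j)\})$.

Stack the rows of $X$, and set
$$\mathcal H=\operatorname{diag}(H_k),\quad\mathcal U=\operatorname{diag}(u_ku_k^\top)-\mathcal H,\quad\mathcal K=(I+V\Gamma V^\top)\otimes I_M,\quad\mathcal F=I-\mu\mathcal U-\mu\mathcal H\mathcal K.$$
Under stability, the steady-state mean is $\bar X=-VBY^o$, so $\|\bar X\|^2=\operatorname{tr}(BSB)$. The covariance solves
$$\Pi=\mathbb E[\mathcal F\Pi\mathcal F^\top]+2\mu\mathcal H+\mu^2\,\mathbb E[\mathcal U\bar X\bar X^\top\mathcal U].\tag{4}$$
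For $\bar{\mathcal F}=\mathbb E\mathcal F$, direct expansion gives
$$\mathcal K^{-1}-\bar{\mathcal F}\mathcal K^{-1}\bar{\mathcal F}^\top=2\mu\mathcal H-\mu^2\mathcal H\mathcal K\mathcal H.\tag{5}$$

First let $\Gamma$ range over a bounded set. By (5), $\mathbb E[\mathcal F\mathcal K^{-1}\mathcal F^\top]\prec\mathcal K^{-1}$ for small $\mu$, so the recursion is stable. After division by $\mu$, (4) is a regular perturbation of the nonsingular equation $\mathcal H\mathcal K\Pi+\Pi\mathcal K\mathcal H=2\mathcal H$. Therefore
$$\Pi=\Pi_0(\mu,\Gamma)+O(\mu\|\bar X\|^2),$$
where $\Pi_0$ is smooth and $\Pi_0(0,\Gamma)=\mathcal K^{-1}$. In particular, $\Pi_0(\mu,0)-\Pi_0(\mu,\Gamma)=I-\mathcal K^{-1}+O(\mu\|\Gamma\|)$. Taking traces,
$$\sum_k\mathsf g_k=(1+O(\mu))M\operatorname{tr}B-(1+O(\mu))\operatorname{tr}(BSB).\tag{6}$$
For the lower bound on OPT, take $B=\theta B^\star$ with fixed $\theta<1$. This gives at least $(\theta-O(\mu))\operatorname{tr}G(S)$, and $\theta$ is arbitrary.

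For the upper bound, use (6) when $\Gamma\preceq I$. For any other stable choice, $\operatorname{tr}B\ge1/2$. Equations (4) and (5) give
$$\Pi-\mathcal K^{-1}\succeq\bar{\mathcal F}(\Pi-\mathcal K^{-1})\bar{\mathcal F}^\top,$$
and iteration yields $\Pi\succeq\mathcal K^{-1}$. Thus $\sum_k\mathsf g_k\le\operatorname{tr}(MB-BSB)+O(\mu)$, and (6) holds as an upper bound here too. Rescaling $B$ in (3) bounds its right side by $\frac{(1+C\mu)^2}{1-C\mu}\operatorname{tr}G(S)$. $\square$

Since $MB^\star-B^\star SB^\star=G(S)$, the number $\mathsf g_k^\star$ is agent $k$'s share of the optimal gain.

## 4. Closed-Loop Laplacian Estimation

Let $M>3K$. Fix a cap $\gamma\ge1$ and put $\beta=\gamma/(1+\gamma)$. Given the current iterates, form $Y=V^\top Z$ and consider the following weight on symmetric $p\times p$ matrices:
$$\pi(\Gamma,Y)=\det(\Gamma)^{\frac{M-3K}4}\det(I+\Gamma)^{\frac{M-K}4}\,e^{-\frac12\operatorname{tr}(\Gamma YY^\top)}\,\mathbf 1\{0\prec\Gamma\prec\gamma I\}.$$
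The estimate is the mean of this log-concave law:
$$\widehat\Gamma(Y)=\frac{\int\Gamma\,\pi(\Gamma,Y)\,d\Gamma}{\int\pi(\Gamma,Y)\,d\Gamma}.\tag{7}$$
The **closed-loop strategy** runs (1), with $L$ computed at step $i$ from $W_{i-1}$ through (7) and (2). Its only state is the current iterate.

For orientation, when all eigenvalues of $YY^\top$ are large, the law in (7) is close to a Wishart law with mean $\frac{M-K}2(YY^\top)^{-1}$. The rule then approaches the estimator of [1], multiplied by $\frac\mu2(1-K/M)$. Like that estimator, it uses the full Gram matrix and does not constrain the signs of the edge weights.

The coupling is a gradient. If $\phi(Z)=\log\int\pi(\Gamma,V^\top Z)\,d\Gamma$, then $\nabla\phi=-V\widehat\Gamma V^\top Z$. Writing $\varphi(X)=\phi(\Theta+X)-\phi(\Theta)$, one step of the strategy becomes
$$x_\ell'=x_\ell-\mu u_\ell u_\ell^\top x_\ell+\sqrt\mu\,u_\ell\bar v_\ell+\mu H_\ell\,g_\ell(X),\qquad \bar v_\ell\sim\mathcal N(0,2),\tag{8}$$
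with drift $g=\nabla\varphi$.

## 5. Steady-State Analysis

Call a family of smooth functions, indexed by $(\mu,\Theta)$, *tame* if each derivative of order $j\ge0$ is bounded by $C_j(1+\|X\|)^{q_j}$, uniformly in the index. Fix an agent $k$ and put
$$\delta^2=c_k^\top(I+S)^{-1}c_k\in(0,1].$$
Taking $b=1/(1+s)$ in the definition of $G$ shows that $G(s)\ge(M-1)/(1+s)$. Hence
$$\delta^2\le\mathsf g_k^\star.\tag{9}$$
We therefore need the gain with error $o(\delta^2)$, even when $\delta$ is much smaller than any power of $\mu$.

**Lemma 2 (Regularity).** All derivatives of $\varphi$ of positive order are uniformly bounded. Moreover, $\delta^{-1}\nabla_k\varphi$ and $\delta^{-2}\nabla_k^2\varphi$ are tame.

**Proof.** Let $A=A(Z)=I+YY^\top$ and $r=(M-3K)/4$. On its support, $\pi(\Gamma,Y)$ is within constant factors of $\det(\Gamma)^re^{-\operatorname{tr}(\Gamma A)/2}$.

Put $\widetilde\Gamma=A^{1/2}\Gamma A^{1/2}$. Its support contains $\{0\prec\widetilde\Gamma\prec\gamma I\}$, so its normalized density is at most $C\det(\widetilde\Gamma)^re^{-\operatorname{tr}\widetilde\Gamma/2}$. All its moments are therefore bounded uniformly in $Y$.

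With $O=A^{-1/2}Y$, which is bounded, and $E=A^{-1/2}V^\top X$,
$$\phi(Z+X)-\phi(Z)=\log\mathbb E\exp\!\big(-\operatorname{tr}(O^\top\widetilde\Gamma E)-\tfrac12\operatorname{tr}(E^\top\widetilde\Gamma E)\big).$$
Derivatives at $E=0$ are polynomials in $O$ and the moments of $\widetilde\Gamma$. Thus
$$|D^j\phi(Z)[X_1,\dots,X_j]|\le C_j\prod_{i=1}^j\|A^{-1/2}V^\top X_i\|.$$
Each factor is at most $\|X_i\|$. For a direction $e_ka^\top$, it equals $(c_k^\top A^{-1}c_k)^{1/2}\|a\|$. Finally, the triangle inequality gives $A(\Theta)\preceq(1+\|X\|)^2A(\Theta+X)$. At $Z=\Theta+X$, such a factor is therefore at most $\delta(1+\|X\|)\|a\|$. $\square$

The next lemma concerns (8) with any drift $g$ that is uniformly bounded together with each of its derivatives. Let $P$ be the transition operator, and define
$$\mathcal Af=\sum_\ell\langle H_\ell(g_\ell-x_\ell),\nabla_\ell f\rangle+\operatorname{tr}(H_\ell\nabla_\ell^2f),\qquad \omega_q=1+\|X\|^{2q},\qquad |f|_q=\sup\frac{\|f\|}{\omega_q}.$$

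**Lemma 3 (Transition operator).** Fix an integer $q\ge1$. For small $\mu$:

(a) If $f$ is tame, then $Pf=f+\mu\mathcal Af+\mu^2f_1$ with $f_1$ tame.

(b) There is a unique invariant law, with expectation $\mathbb E_\mu$. We have $\mathbb E_\mu\omega_q\le C$ and $P^j\omega_q\le C\omega_q$. Also $P^jf\to\mathbb E_\mu f$ whenever $|f|_q<\infty$.

(c) For tame $f$ and all $j\ge0$, $\;|\nabla P^jf|_q\le|\nabla f|_q+C\mu^{-1/2}|f|_q$.

**Proof.** (a) Write (8) as $X'=X+t\xi+t^2b$ with $t=\sqrt\mu$. The symmetry $\bar v\mapsto-\bar v$ makes $\mathbb Ef(X')$ even in $t$, and its $t^2$ coefficient is $\mathcal Af$. The fourth-order integral Taylor remainder is $t^4$ times a tame function, because the data have moments of all orders.

(b) We first rewrite the update. Let $u\sim\mathcal N(0,I)$, fix $a\in\mathbb R^M$, and put $\zeta=(\bar v-u^\top a)/(2+\|a\|^2)^{1/2}$. Gaussian conditioning gives
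$$u(\bar v-u^\top a)\mid\zeta\ \sim\ \mathcal N\!\big(-\zeta^2a,\ \zeta^2[(2+\|a\|^2)I-aa^\top]\big).$$
If $\Xi$ is antisymmetric with independent standard normal entries above the diagonal, then $\Xi a$ has covariance $\|a\|^2I-aa^\top$. Taking $a=\sqrt\mu H_\ell^{1/2}x_\ell$ shows that (8) has the same law as
$$x_\ell'=\underbrace{x_\ell-\mu H_\ell^{1/2}(\zeta_\ell^2I-\zeta_\ell\Xi_\ell)H_\ell^{1/2}x_\ell+\mu H_\ell g_\ell(X)}_{\Psi_\ell(X)}+\sqrt{2\mu}\,\zeta_\ell H_\ell^{1/2}n_\ell,\tag{10}$$
where the $\zeta_\ell,\Xi_\ell,n_\ell$ are independent and $\zeta_\ell,n_\ell$ are standard normal.

The kernel thus has a positive, jointly lower semicontinuous density. The chain is irreducible and aperiodic, and compact sets are small.

We have $\mathcal A\omega_q\le-c\omega_q+C$. For $f=\omega_q$, the expansion in (a) is a polynomial in $t$ with coefficients $O(\omega_q)$. Hence, for small $\mu$,
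$$P\omega_q\le(1-c\mu)\omega_q+C\mu.$$
This gives the moment bounds. The remaining claims are the geometric ergodic theorem for chains with such a drift inequality [17, Thm. 15.0.1].

(c) In (10), both $\|D\Psi\|$ and $\omega_q(X')/\omega_q(X)$ are bounded by a random variable $\kappa$ that has all moments and does not depend on $X,\mu,\Theta$. Choose $\epsilon_0>0$ so that the event $\mathcal E=\{\min_\ell|\zeta_\ell|\le\epsilon_0\}$ satisfies $\mathbb E[\kappa^2\mathbf 1_{\mathcal E}]\le1/2$.

In $\nabla Pf=\mathbb E[D\Psi^\top\nabla f(X')]$, this event contributes at most $\frac12|\nabla f|_q\,\omega_q$. Off $\mathcal E$, integrate by parts in $n$, on which $D\Psi$ does not depend:
$$\mathbb E_n\nabla_\ell f(X')=(\sqrt{2\mu}\,\zeta_\ell)^{-1}H_\ell^{-1/2}\,\mathbb E_n[n_\ell f(X')].$$
Therefore $|\nabla Pf|_q\le\frac12|\nabla f|_q+C\mu^{-1/2}|f|_q$. Iterate, using $|P^jf|_q\le C|f|_q$. $\square$

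For $g=\nabla\varphi$, define the probability measure
$$\nu(dX)\propto e^{\varphi(X)-\|X\|^2/2}\,dX.$$
Its moments are uniformly bounded, since $|\varphi|\le C\|X\|$. Integration by parts gives $\mathbb E_\nu\mathcal Af=0$ for tame $f$.

**Lemma 4 (Limit law).** Suppose that each derivative of $\varphi$ of positive order is uniformly bounded. Then $\mathbb E_\mu f=\mathbb E_\nu f+o(1)$ for tame $f$.

**Proof.** Take any sequence $(\mu,\Theta)$ with $\mu\to0$. By Arzelà–Ascoli and tightness, along a subsequence $\varphi$, $\nabla\varphi$ and $f$ converge locally uniformly, and both families of measures converge weakly.

By Lemma 3(a) and $\mathbb E_\nu\mathcal A=0$, both limit measures annihilate $\mathcal A_\infty\psi$ for all $\psi\in C_c^\infty$, where $\mathcal A_\infty$ is the limiting generator. Its drift is Lipschitz and its diffusion matrix is constant and nondegenerate. Echeverría's theorem [18, Thm. 4.9.17] says that a probability measure with this annihilation property is invariant for the diffusion.

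The diffusion has positive transition densities, so it has at most one invariant law. The two limits therefore agree, and the moment bounds give a common limit for the two expectations. $\square$

**Lemma 5 (Relative accuracy).** For the closed-loop strategy,
$$\mathsf g_k=M-\mathbb E_\nu\|x_k\|^2+o(\delta^2).$$

**Proof.** Write $X=(x,y)$ with $x=x_k$, and let $H=H_k$. Define a decoupled drift by $g_k^0=0$ and $g_\ell^0(X)=g_\ell(0,y)$ for $\ell\ne k$. Let $P_0,\mathcal A_0$ be the corresponding operators.

By Lemma 2, $(g-g^0)/\delta$ is tame. Under $P_0$, the variables $x$ and $y$ evolve independently, so
$$P_0\langle x,U(y)\rangle=\langle x,(I-\mu H)P_0U(y)\rangle.\tag{11}$$
From the same state and data, the two updates differ by $\mu\mathcal H(g-g^0)$.

*Step 1: a crude bound.* For tame $h(y)\in\mathbb R^M$, put
$$U=\mu\sum_{j\ge0}(I-\mu H)^jP_0^jh,\qquad\psi=\langle x,U(y)\rangle.$$
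Lemma 3 gives $|U|_q+|\nabla U|_q\le C\mu^{-1/2}$ for a suitable $q$. By (11), $\psi-P_0\psi=\mu\langle x,h\rangle$. Stationarity and the mean value theorem yield
$$|\mathbb E_\mu\langle x,h\rangle|=\mu^{-1}|\mathbb E_\mu(P-P_0)\psi|\le C\delta\mu^{-1/2}.\tag{12}$$

*Step 2: a tame solution of $HU-\mathcal A_0U=h$.* Diagonalizing $H$ reduces this to scalar equations $\lambda U-\mathcal A_0U=h$ in $y$, with $\lambda>0$. Solve each on increasing balls with zero boundary values.

If $|h|\le C\omega_q$, a fixed multiple of $\omega_q+C$ is a supersolution, because $\mathcal A_0\omega_q\le C$. The maximum principle and interior Schauder estimates [19, Ch. 6] give a smooth subsequential limit with $|U|\le C\omega_q$.

Now rescale the ball of radius $(1+\|y\|)^{-1}$ around $y$ to the unit ball. The coefficients and their derivatives become uniformly bounded. The same interior estimates then bound every derivative of $U$ polynomially, so $U$ is tame.

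*Step 3: a sharp comparison.* With this $U$, let $\psi=\langle x,U(y)\rangle$ and $f=\delta^{-1}\langle\mathcal H(g-g^0),\nabla\psi\rangle$. Both are tame, and
$$\mathcal A\psi=-\langle x,h\rangle+\delta f.$$
Hence $\mathbb E_\nu\langle x,h\rangle=\delta\,\mathbb E_\nu f$.

For the discrete chain, (11) and Lemma 3(a) give
$$P_0\psi=\psi-\mu\langle x,h\rangle+\mu^2\langle x,h_1(y)\rangle$$
with $h_1$ tame. One step moves the state by $O(\sqrt\mu\,(1+\|X\|))$ in every moment, so the mean value theorem gives
$$(P-P_0)\psi=\mu\delta f+O(\mu^{3/2}\delta\,\omega_{q'})$$
for some fixed $q'$. Add these identities and take stationary expectations. Applying (12) to $h_1$ and Lemma 4 to $f$, we obtain
$$\mathbb E_\mu\langle x,h\rangle=\delta\,\mathbb E_\mu f+O(\sqrt\mu\,\delta)=\mathbb E_\nu\langle x,h\rangle+o(\delta).\tag{13}$$
Both expectations are $O(\delta)$.

By Lemma 2, $g_k(x,y)=\delta h(y)+\delta^2h_2(X)$, where $h=g_k(0,\cdot)/\delta$ and $h_2$ are tame. For any bounded deterministic matrix $F$, (13) and Lemma 4 now give
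$$\mathbb E_\mu\langle x,Fg_k\rangle=\mathbb E_\nu\langle x,Fg_k\rangle+o(\delta^2)=O(\delta^2).\tag{14}$$

*Step 4: the variance relation.* Let $\Omega=\frac12H^{-1}+O(\mu)$ solve
$$H\Omega+\Omega H-\mu\,\mathbb E[u_ku_k^\top\Omega u_ku_k^\top]=I.$$
Stationarity of $x^\top\Omega x$ under (8) gives the exact identity
$$\mathbb E_\mu\|x\|^2=2\operatorname{tr}(H\Omega)+2\,\mathbb E_\mu\langle x,(I-\mu H)\Omega Hg_k\rangle+\mu\,\mathbb E_\mu[g_k^\top H\Omega Hg_k].$$
The first term is exactly the non-cooperative value, and the last is $O(\mu\delta^2)$. Since $2(I-\mu H)\Omega H=I+O(\mu)$, equation (14) yields $\mathsf g_k=-\mathbb E_\nu\langle x,g_k\rangle+o(\delta^2)$. Finally, integration by parts gives $\mathbb E_\nu\langle x,x-g_k\rangle=M$. $\square$

## 6. Cooperation Gain Analysis

Call the tasks *resolved* if $S$ has no eigenvalue in $(0,M)$. Since $S$ scales as $1/\mu$, every fixed $W^o$ is resolved for small enough $\mu$. Define
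$$\rho_{\rm all}=\Big(\frac{M-K}{M+K}\Big)^2,\qquad\rho_{\rm res}=\Big(\frac{M-K}{M}\Big)^2 .$$

**Lemma 6 (Gain under the limit law).** For the closed-loop strategy,
$$M-\mathbb E_\nu\|x_k\|^2\ge\beta\rho_{\rm all}\,\mathsf g_k^\star.$$
For resolved tasks, $\rho_{\rm all}$ may be replaced by $\rho_{\rm res}$.

**Proof.** The measure $\nu$ is a mixture of Gaussians indexed by $\Gamma$. Completing the square, the component $\Gamma$ has mean $-VBY^o$, column covariance $I-VBV^\top$, and Gaussian integral proportional to
$$\det(I+\Gamma)^{-M/2}e^{-\operatorname{tr}(BS)/2}.$$
We have $d\Gamma=\det(I+\Gamma)^KdB$ and $\det\Gamma=\det B\,\det(I+\Gamma)$. All powers of $\det(I+\Gamma)$ cancel, leaving the mixing density
$$f(B)\propto\det(B)^r\,e^{-\operatorname{tr}(BS)/2},\qquad0\prec B\prec\beta I,\qquad r=\tfrac{M-3K}4>0.$$
Consequently,
$$M-\mathbb E_\nu\|x_k\|^2=c_k^\top\mathcal G\,c_k,\qquad\mathcal G=\mathbb E[MB-BSB].$$

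We first treat the density $f$ with $\beta=1$. Take $S$ diagonal. Invariance under conjugation by diagonal sign matrices shows that $\mathcal G$ is diagonal. Fix $j$ and write
$$s=S_{jj},\quad b=\mathbb EB_{jj},\quad a=\mathbb E(BSB)_{jj},\quad N=\tfrac{M-K}2=2r+K.$$
With $J=e_je_j^\top$, consider the vector fields $F_1=JB+BJ$ and $F_2=2BJB$. On symmetric $p\times p$ matrices, the map $E\mapsto AE+EA^\top$ has trace $(p+1)\operatorname{tr}A$. The two fields therefore have divergences $K$ and $2KB_{jj}$, and
$$\operatorname{div}(fF_1)=f\,(N-sB_{jj}),\qquad\operatorname{div}(fF_2)=f\,\big((N+K)B_{jj}-(BSB)_{jj}\big).$$

Apply the divergence theorem on the convex set $\{0\prec B\prec I\}$. Since $r>0$, the density has an integrable gradient and vanishes where $\det B=0$. At almost every other boundary point, there is a simple unit eigenvector $Bv=v$, and the outer normal is $vv^\top$. There,
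$$v^\top F_1v=v^\top F_2v=2v_j^2.$$
The two fluxes are thus equal and nonnegative:
$$N-sb=(N+K)b-a\ge0.\tag{15}$$
Since $M=2N+K$, it follows that
$$\mathcal G_{jj}=Mb-a=N+(N-s)b.\tag{16}$$

If $s\ge N$, insert $b\le N/s$ into (16). This gives
$$\mathcal G_{jj}\ge N^2/s\ge\rho_{\rm res}\,G(s).$$

If $s<N$, put $t=N-s$. Jensen's inequality gives $a\ge s\,\mathbb EB_{jj}^2\ge sb^2$. By (15),
$$Kb\ge(1-b)(N-sb)\ge(1-b)t,$$
so $b\ge t/(t+K)$. Here $G(s)=M-s=N+t+K$, and Cauchy–Schwarz gives
$$\mathcal G_{jj}\ge N+\frac{t^2}{t+K}\ge\frac{(N+t)^2}{N+t+K}=\Big(\frac{N+t}{N+t+K}\Big)^2G(s).$$
The last factor is at least $\rho_{\rm all}$, and equals $\rho_{\rm res}$ when $s=0$.

For $\beta<1$, substitute $B=\beta B'$. This replaces $S$ by $\beta S$ and multiplies $\mathcal G$ by $\beta$. Since $G$ is decreasing, $G(\beta S)\succeq G(S)$. For resolved tasks, $\beta\ge1/2$ ensures that each eigenvalue of $\beta S$ is zero or at least $N$. $\square$

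**Theorem 1 (Closed-loop performance).** Suppose Assumption 1 holds and $M>3K$. For every $\gamma\ge1$ and $\varepsilon\in(0,1)$ there is $\mu_0>0$, independent of $W^o$, such that for all $\mu<\mu_0$ and all $W^o$,
$$\mathsf g_k\ge(1-\varepsilon)\beta\rho_{\rm all}\,\mathsf g_k^\star>0\quad\text{for every }k,\qquad\sum_k\mathsf g_k\ge(1-\varepsilon)\beta\rho_{\rm all}\,\mathrm{OPT}(W^o).$$
For resolved tasks, both bounds hold with $\rho_{\rm res}$. Moreover, if the non-cooperative recursion uses the same data and initialization, then
$$\sup_i\mathbb E\|w_{k,i}-w_{k,i}^{\rm nc}\|^2\le C\mu,\tag{17}$$
with $C$ independent of the initialization.

**Proof.** The bounds on $\mathsf g_k$ follow from Lemmas 5 and 6 and from (9). Summing over $k$ and applying Lemma 1 gives the comparison with OPT.

The difference $D$ between the two normalized iterates starts at zero and obeys $D'=(I-\mu u_ku_k^\top)D+\mu H_kg_k$. Since $g$ is bounded,
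$$\|D'\|_{L^2}\le(1-c\mu)\|D\|_{L^2}+C\mu.$$
Hence $\|D\|_{L^2}\le C$ at all times, which is (17). $\square$

By (17), the closed loop follows the non-cooperative trajectory to within the order of the noise, however large the initial error. The network bound holds for each $W^o$, so it can also be averaged over the GMRF prior of [1]. It then compares the closed loop with the true Laplacian at its best regularization strength, with no dependence on connectivity or degree imbalance.

We next show that $\rho_{\rm res}$ cannot be improved by a different penalty. The penalty below need not be convex or a function of the Gram matrix.

**Theorem 2 (Cost of learning the relationships).** Suppose Assumption 1 holds and $M\ge K$. Run (8) with any smooth $\phi$ that does not depend on $W^o$. It may depend on $\mu$, provided each derivative of positive order is uniformly bounded. For every $\rho>\rho_{\rm res}$, every $R\ge M$ and all sufficiently small $\mu$, there are tasks with $S\succ RI$ for which
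$$\sum_k\mathsf g_k<\rho\,\mathrm{OPT}(W^o).$$

**Proof.** Let $m(\Theta)=\int e^{\phi(Z)-\|Z-\Theta\|^2/2}dZ$. Differentiation gives $\Delta m/m=\mathbb E_\nu\|X\|^2-KM$. By Lemma 4,
$$\sum_k\mathsf g_k=-\frac{\Delta m}{m}(\Theta)+o(1).\tag{18}$$
For every $f\in C_c^\infty$, integration by parts gives
$$\int\|\nabla f\|^2+\int\frac{\Delta m}{m}f^2=\int m^2\|\nabla(f/m)\|^2\ge0.\tag{19}$$
Fix $\rho'\in(\rho_{\rm res},\rho)$. We construct $f$, independent of $\phi$ and $\mu$ and supported in $\{S\succ RI\}$, such that
$$\int\|\nabla f\|^2<\rho'\int\operatorname{tr}G(S)\,f^2.\tag{20}$$

Let $\xi$ consist of entries $p,\dots,M$ of the last row of $Y^o$. Its dimension is $d=M-K+2$. The sharp Hardy inequality [20] states that
$$\inf_{0\ne h\in C_c^\infty(\mathbb R^d\setminus\{0\})}\frac{\int\|\nabla h\|^2}{\int h^2/\|\xi\|^2}=\frac{(d-2)^2}4=\rho_{\rm res}\frac{M^2}4.$$
Choose $h$ with quotient below $\rho'M^2/4$, and dilate it so that its support lies in $\{\|\xi\|^2>R\}$. Multiply it by a sufficiently wide cutoff in the remaining orthonormal coordinates of $\Theta$. This gives $f_0\in C_c^\infty$ with
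$$\int\|\nabla f_0\|^2<\rho'\frac{M^2}4\int\frac{f_0^2}{\|\xi\|^2}.$$

Translate $f_0$ by $\lambda$ in each of the entries $(1,1),\dots,(p-1,p-1)$ of $Y^o$. On the translated support, the first $p-1$ rows divided by $\lambda$ converge to $e_1,\dots,e_{p-1}$. The last row is at distance $\|\xi\|$ from their span. Therefore
$$S^{-1}\longrightarrow e_pe_p^\top/\|\xi\|^2$$
uniformly as $\lambda\to\infty$. For large $\lambda$, we have $S\succ RI$ on the support, where $G(S)=\frac{M^2}4S^{-1}$. This proves (20).

By (19) and (20), some $\Theta\in\operatorname{supp}f$ satisfies $-\Delta m/m<\rho'\operatorname{tr}G(S)$. On this fixed compact set, $\operatorname{tr}G(S)$ is bounded away from zero. Equation (18) and Lemma 1 complete the proof. $\square$

Since $\beta$ can be taken arbitrarily close to one, the two theorems identify the supremum of the fractions that such penalties can guarantee at small stepsizes when $M>3K$. On resolved tasks it is exactly $(1-K/M)^2$. Over all tasks it lies between $\rho_{\rm all}$ and $\rho_{\rm res}$, so the loss is of order $K/M$.

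## 7. Numerical Example

We evaluate the bounds at the dimensions used in [1], namely $K=10$ and $M=1500$, with $\gamma=999$. These figures come from the formulas in the limit $\mu\to0$; they are not simulation results.

The closed loop retains more than $97.2\%$ of the optimal gain for all tasks, and more than $98.5\%$ for resolved tasks. No penalty covered by Theorem 2 can guarantee $98.7\%$.

Suppose that the noise levels are equal and the agents form two clusters of five, with a different task in each. Then $\mathsf g_k^\star\to\frac45M$, and Theorem 1 gives
$$\limsup_{\mu\to0}\frac{\mathrm{MSD}_k}{\mathrm{MSD}_k^{\rm nc}}\le0.212$$
for every agent. The benchmark, which knows the clusters, attains $0.2$.

## 8. Conclusion

Task relationships can be learned from the same iterates that they couple. With the rule (7), every agent benefits for every task configuration, and the network loses only a fraction of order $K/M$ of the gain of the best fixed coupling. On resolved tasks, the optimal fraction is determined by the constant in Hardy's inequality.

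The exact constant over all tasks remains open. Our analysis assumes Gaussian linear data, known local statistics and exact, centralized evaluation of (7), and it does not give an explicit $\mu_0$. The benchmark and the converse concern penalties inside the recursion. They do not cover averaging or post-processing of the iterates, which can reduce the error further.
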